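# Sharp Error Formulas for Rehearsal in Continual Learning under General Feature Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehearsal trains a continual learner again on samples it has already fitted. Existing formulas for its errors concern isotropic Gaussian features, and some ignore the dependence between the model and the stored samples. We determine the adaptation, memory and generalization errors of linear rehearsal for any fixed number of tasks and any data-independent rehearsal schedule. Features may be non-Gaussian, task covariances need not commute, and labels need not be linear. The result covers overparameterized, underparameterized and regularized training, and holds with high probability at the optimal accuracy $p^{-1/2}$ in dimension $p$. We then obtain explicit recursions for spiked and isotropic features, which also correct the formulas of He, Bai and Yang. The two cases behave in opposite ways. On long, randomly ordered task sequences, rehearsal increases the generalization error of an interpolating learner with isotropic features, but decreases it under a strong spike.

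## I. Introduction

A continual learner receives tasks one after another and must serve all of them with one model. Fitting a new task tends to damage performance on earlier ones, which is known as catastrophic forgetting [2]. The learner is therefore judged on three counts: how well it fits the latest task, how much it loses on earlier tasks, and how well it performs over the whole sequence.

Rehearsal counters forgetting by keeping some old samples in the training set [3]. He, Bai and Yang [1] proposed closed forms for the three errors as functions of the buffer size, assuming standard Gaussian features. Two difficulties stand in the way of a general theory. A stored sample has already shaped the model, so it cannot be treated as new data. Moreover, Gaussian calculations rest on a rotational symmetry that disappears when tasks have different feature distributions. What are the errors of rehearsal without this symmetry? Do conclusions drawn from isotropic features survive?

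This paper answers both questions for linear models. Its contributions are the following.

- We characterize all three errors, to optimal accuracy, for general feature distributions and arbitrary data-independent schedules (Theorem IV.1).
- We solve the resulting equations for spiked features (Theorem IV.3), and give exact Gaussian formulas that replace those of [1] (Theorem IV.4).
- We show that the covariance can reverse the effect of rehearsal on generalization (Propositions IV.6 and IV.7).

## II. Related Work

Practical methods limit forgetting by replaying data [3], penalizing parameter changes [4] or enlarging the network [5]. Their theory has largely been developed in linear regression. Without rehearsal, [6] bounds worst-case forgetting, [7] computes expected errors for isotropic Gaussian features, and [8] studies the optimal strength of regularization. Zhao, Su and Yang [9] obtain limiting risks of continual ridge regression for non-Gaussian features with sixteen moments. They assume a common optimal parameter, commuting covariances, a positive penalty and no rehearsal.

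With rehearsal, Deng et al. [10] compare concurrent and sequential training for isotropic Gaussian features, assuming that the memory is freshly sampled at each task. Banayeeanzade, Soltanolkotabi and Rostami [11] handle true reuse exactly, for overparameterized isotropic Gaussian models whose buffer only accumulates samples. Theirs is the closest earlier result. Sampling schemes are studied in [12], examples of harmful replay appear in [13], and [14] gives upper bounds for nonlinear models. In contrast, we determine the errors themselves while allowing reuse, eviction, task-dependent covariances and non-Gaussian data together.

Data reuse has also been analyzed outside continual learning. The state evolution of [15] allows general smooth, strongly convex objectives, but requires an i.i.d. Gaussian data matrix. Two-stage empirical risk minimization is treated in [16]. Our proof uses the leave-one-out method of random matrix theory [17]. For one stage, our fixed-point equation is the known equation for mixtures of covariances [18], for which a related contraction argument appears in [19]. The use of two-time response and correlation matrices comes from dynamical mean-field theory [20]. The new steps are to close these equations for overlapping training sets and to prove their stability down to zero regularization.

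## III. Preliminaries

**Data.** There are $T$ tasks. Sample $i$ is a pair $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ belonging to task $a(i)$. Samples are independent, and those of one task have a common law. For a sample of task $a$, put
$$\Sigma_a=\mathbb E[xx^\top],\qquad w_a^*=\Sigma_a^{-1}\mathbb E[xy],\qquad \sigma_a^2=\mathbb E(y-x^\top w_a^*)^2 .$$
Fix constants $c\in(0,1)$ and $(c_q)_{q\ge2}$.

**Assumption III.1.** For each task, $cI\preceq\Sigma_a\preceq c^{-1}I$. For each $q\ge2$ and each deterministic matrix $M$,
$$\|x^\top Mx-\operatorname{tr}(\Sigma_aM)\|_{L^q}\le c_q\|M\|_F,\qquad \|y\|_{L^q}\le c_q .$$

*Remark III.2.* The quadratic-form bound holds if $x=\Sigma_a^{1/2}z$ and $z$ has independent standardized entries with uniformly bounded moments of each order [17, Lemma B.26]. Labels may depend on $x$ in any way. For example, they may be binary.

**Evaluation metrics.** The excess prediction risk on task $a$ is $\mathcal L_a(w)=(w-w_a^*)^\top\Sigma_a(w-w_a^*)$. If $\hat w_t$ is the model after stage $t$, the adaptation, memory and generalization errors are
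$$\mathcal A=\mathcal L_T(\hat w_T),\qquad \mathcal M=\frac1{T-1}\sum_{a<T}\big[\mathcal L_a(\hat w_T)-\mathcal L_a(\hat w_a)\big],\qquad \mathcal G=\frac1T\sum_{a\le T}\mathcal L_a(\hat w_T). \tag{1}$$
For $\Sigma_a=I$ these are the metrics of [1].

**Rehearsal-based estimator.** A *schedule* is a sequence of sets of samples $S_1,\dots,S_T$, of sizes $m_t$, chosen independently of the data. If it is random, we condition on it. Starting from $\hat w_0=0$, the learner computes
$$\hat w_t=\arg\min_w\ \sum_{i\in S_t}(y_i-x_i^\top w)^2+p\lambda_t\|w-\hat w_{t-1}\|^2 . \tag{2}$$
For $\lambda_t=0$ we take the minimizer closest to $\hat w_{t-1}$, which is the estimator of [1].

**Assumption III.3.** Each stage has $m_t\le p/c$ and $0\le\lambda_t\le1/c$, and is assigned one of three types.

- **(O)** Overparameterized: $m_t\le(1-c)p$.
- **(U)** Underparameterized: $m_t\ge(1+c)p$, and $v^\top x_i$ has a density bounded by $1/c$ for all unit $v$ and all $i\in S_t$.
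- **(R)** Regularized: $\lambda_t\ge c$.

Set $(\gamma_t,\ell_t)=(1,\lambda_t)$ for type (O), and $(\gamma_t,\ell_t)=(\lambda_t,1)$ otherwise.

**Stored buffers.** A schedule is a *stored buffer* if $S_t$ consists of the $n_t$ samples of task $t$ and a set $B_t\subseteq S_{t-1}$, with $B_1=\emptyset$. Reservoir sampling, task-balanced buffers and first-in-first-out buffers are examples. The rehearsal scale is $s_t=|B_t|$, and we write
$$\rho_t=\frac{n_t}{p-s_t},\qquad \pi_{u,t}=\prod_{j=u+1}^t(1-\rho_j).$$
General schedules also include the fresh memories of [10]. They include its sequential rehearsal too, since extra stages can be accommodated by adding tasks without samples.

## IV. Main Results

We first state the general theorem, and then specialize it to obtain explicit formulas.

Let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_T)$. Let $D$ be the $T\times T$ lower bidiagonal matrix with $D_{tt}=\gamma_t$ and $D_{t,t-1}=-\gamma_t$. For a $Tp\times Tp$ matrix $M$ with $p\times p$ blocks $M_{tu}$, define
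$$\tau_a(M)=\big(p^{-1}\operatorname{tr}(\Sigma_aM_{tu})\big)_{t,u\le T}.$$
Let $\mathcal T_i=\{t:i\in S_t\}$ be the set of stages that use sample $i$. Given lower triangular $T\times T$ matrices $K_1,\dots,K_T$ with positive diagonals, put
$$\Phi_i=\big[(\Lambda+K_{a(i)})_{\mathcal T_i\times\mathcal T_i}\big]^{-1},\qquad H_a=\frac1p\sum_{i:\,a(i)=a}\Phi_i,\qquad Q=\Big(D\otimes I+\sum_aH_a\otimes\Sigma_a\Big)^{-1}, \tag{3}$$
where $\Phi_i$ is padded with zeros to size $T\times T$.

**Theorem IV.1 (Adaptation, memory and generalization errors).** *Let Assumptions III.1 and III.3 hold. The equations*
$$K_a=\tau_a(Q),\qquad a=1,\dots,T, \tag{4}$$
*have a unique lower triangular solution with positive diagonals. For this solution define $\mu=(\mu_1,\dots,\mu_T)\in\mathbb R^{Tp}$ and $T\times T$ matrices $E_a$ by*
$$\mu=Qh,\qquad h=\sum_a(H_a\mathbf 1)\otimes(\Sigma_aw_a^*),\qquad (E_a)_{tu}=\sigma_a^2+(\mu_t-w_a^*)^\top\Sigma_a(\mu_u-w_a^*). \tag{5}$$
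*The linear equations*
$$\Omega_a=E_a+\tau_a\Big(Q\Big(\sum_bV_b\otimes\Sigma_b\Big)Q^\top\Big),\qquad V_b=\frac1p\sum_{i:\,a(i)=b}\Phi_i\Omega_b\Phi_i^\top \tag{6}$$
*have a unique solution. With $L_{a,t}=(\Omega_a)_{tt}-\sigma_a^2$, for all $q\ge2$ and $1\le z\le\sqrt p$,*
$$\mathbb P\Big(\max_{a,t}|\mathcal L_a(\hat w_t)-L_{a,t}|>\frac z{\sqrt p}\Big)\le C_qz^{-q}, \tag{7}$$
*where $C_q$ depends only on $q$, $T$ and the constants in the assumptions. Outside this event, $\mathcal A$, $\mathcal M$ and $\mathcal G$ are within $2z/\sqrt p$ of*
$$L_{T,T},\qquad \frac1{T-1}\sum_{a<T}(L_{a,T}-L_{a,a}),\qquad \frac1T\sum_{a\le T}L_{a,T},$$
*respectively.*

Appendices A and B contain the proof. Only the diagonal entries of (4) require solving a nonlinear equation. All other unknowns follow by successively solving linear systems of size $T$.

**The errors depend on the data only through second moments.** Equations (3)–(6) involve only $\Sigma_a$, $w_a^*$, $\sigma_a^2$, the penalties and the schedule. Reuse enters through the off-diagonal entries of $\Phi_i$, which vanish if every sample is used once.

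*Remark IV.2 (Sharpness).* No deterministic prediction improves on the order $p^{-1/2}$. For one noiseless standard Gaussian task with $n=p/2$ samples, $\lambda_1=0$ and $\|w_1^*\|=1$, the risk has law $\mathrm{Beta}(p/4,p/4)$, which fluctuates on that scale.

**Theorem IV.3 (Spiked features).** *In Theorem IV.1, suppose that the schedule is a stored buffer, that all stages have type (O) with $\lambda_t=0$, and that $\operatorname{rank}(\Sigma_a-I)\le r$ for all $a$. Starting from $\bar\mu_0=0$ and $v_0=0$, define*
$$\bar\mu_t-\bar\mu_{t-1}=\frac{\sum_{i\in S_t}\Sigma_{a(i)}(w^*_{a(i)}-\bar\mu_t)}{p-m_t}-\frac{\sum_{i\in B_t}\Sigma_{a(i)}(w^*_{a(i)}-\bar\mu_{t-1})}{p-s_t}, \tag{8}$$
$$v_t=\frac{\sum_{i\in S_t}e_{a(i),t}}{p-m_t}+(1-\rho_t)\Big(v_{t-1}-\frac{\sum_{i\in B_t}e_{a(i),t-1}}{p-s_t}\Big), \tag{9}$$
*where $e_{a,t}=\sigma_a^2+\mathcal L_a(\bar\mu_t)$. Then*
$$L_{a,t}=\mathcal L_a(\bar\mu_t)+v_t+O(r/p).$$

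The proof is in Appendix C. Each task may have its own spike directions.

**Much of the influence of a stored sample has already been spent.** The first sum in (8) pulls the model toward the optimal parameters of all training samples. The second subtracts a pull that the buffer exerted at the previous stage.

For the model of [1], the expected errors can be computed exactly, with no restriction on $T$.

**Theorem IV.4 (Isotropic Gaussian features).** *Let $x_i\sim N(0,I)$ and $y_i=x_i^\top\theta_i+\epsilon_i$, where $\theta_i=w^*_{a(i)}$ and $\epsilon_i\sim N(0,\sigma^2_{a(i)})$ is independent of $x_i$. Consider a stored buffer with all $\lambda_t=0$, and fix $w\in\mathbb R^p$.*

*In the overparameterized regime, where $m_u\le p-2$ for all $u\le t$,*
$$\mathbb E\|\hat w_t-w\|^2=(1-\rho_t)\mathbb E\|\hat w_{t-1}-w\|^2+\rho_t\Psi_t(w)+\frac{n_t}p\|w_t^*-w\|^2+\frac{n_t(\sigma_t^2+\Psi_t(w_t^*))}{p-m_t-1}, \tag{10}$$
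*where*
$$\Psi_t(w)=\frac1p\sum_{i\in B_t}\|\theta_i-w\|^2+\frac{\sum_{i\in B_t}\sigma^2_{a(i)}+p^{-1}\sum_{\{i,j\}\subseteq B_t}\|\theta_i-\theta_j\|^2}{p-s_t-1}.$$

*In the underparameterized regime, where $m=m_t\ge p+2$,*
$$\mathbb E\|\hat w_t-w\|^2=\|\bar\theta-w\|^2+\frac{p\bar\sigma^2}{m-p-1}+\frac{p(m^2-m+2)+m^2-5m+2}{m(m-1)(m+2)(m-p-1)}\sum_{i\in S_t}\|\theta_i-\bar\theta\|^2, \tag{11}$$
*where $\bar\theta$ and $\bar\sigma^2$ are the averages of $\theta_i$ and $\sigma^2_{a(i)}$ over $S_t$.*

The proof is in Appendix D. Equation (10) allows eviction. The case of accumulating buffers is due to [11].

Take $T=2$, $n_1=n_2=n$, $s_2=s$, $n+s\le p-2$ and no noise. With $\Delta=\|w_1^*-w_2^*\|^2$, $\pi=(1-\frac np)(1-\frac n{p-s})$ and $\chi=\frac{ns}{p(p-n-s-1)}$, equation (10) gives
$$\begin{aligned}
\mathbb E\mathcal A&=\pi\|w_2^*\|^2+\Big(\frac{n(p-n)}{p(p-s)}+\chi\Big)\Delta,\\
\mathbb E\mathcal M&=-\frac{n(p-n)}{p(p-s)}\|w_1^*\|^2+\Big(\frac np+\chi\Big)\Delta,\\
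\mathbb E\mathcal G&=\frac\pi2\big(\|w_1^*\|^2+\|w_2^*\|^2\big)+\Big(\frac{1-\pi}2+\chi\Big)\Delta .
\end{aligned} \tag{12}$$

*Remark IV.5 (Comparison with [1]).* The expressions in [1] coincide with those for a learner that receives $n+s$ new samples of the current task. They do not hold for estimator (2) with a stored buffer.

For two identical noiseless tasks of unit norm and $s=n$, [1, Eq. (5)] gives $\mathbb E\mathcal A=(1-2n/p)^2$. But $\hat w_2$ lies in the span of $2n$ Gaussian vectors, so $\mathbb E\mathcal A\ge1-2n/p$, and (12) shows equality. For noiseless underparameterized tasks, [1, Eq. (6)] gives zero, whereas (11) gives at least $s^2\Delta/(n+s)^2$.

We now ask when rehearsal improves generalization. To remove the effect of task order, we present a fixed collection of $T\ge2$ tasks in uniformly random order, independently of the schedule.

**Proposition IV.6.** *In the overparameterized case of Theorem IV.4, let $n_t=n\ge1$, $\sigma_t=\sigma$ and $s_t\le s_T$ for all $t$. Put*
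$$\bar w=\frac1T\sum_aw_a^*,\qquad \bar\Delta=\frac1T\sum_a\|w_a^*-\bar w\|^2,\qquad F=\bar\Delta+\frac{p\sigma^2}{p-n-1}.$$
*If $\mathcal G^0$ is the generalization error without rehearsal, then*
$$\mathbb E\mathcal G-\mathbb E\mathcal G^0\ge\frac{\rho_Ts_T}p\Big[2(\sigma^2+\bar\Delta)-(T-1)\Big(1-\frac np\Big)^{T-1}\big(\|\bar w\|^2-F\big)_+\Big]. \tag{13}$$

**With isotropic features, rehearsal harms an interpolating learner in the long run.** Fix $n$ and $p$. If the optimal parameters are bounded and $\sigma^2+\bar\Delta$ is bounded away from zero, the bracket in (13) is positive for all large $T$. The threshold does not depend on the size or composition of the buffer. For orthonormal parameters the bracket is positive for every $T\ge2$.

**Proposition IV.7.** *Let $\vartheta_1,\dots,\vartheta_T$ have a fixed Gram matrix, and let $P$ project onto their span. Take Gaussian linear tasks with a fixed noise level, covariance $I+(\xi-1)P$, parameters $w_a^*=\vartheta_a/\sqrt\xi$, and $n_t=n$. Use a stored buffer and $\lambda_t=0$. Let $p\to\infty$ with $n/p\to\alpha>0$ and $s_t/n\to\beta_t$, then let $\xi\to\infty$, and then let $\alpha\to0$. In this iterated limit, $\mathcal L_a(\hat w_t)\to\|u_t-\vartheta_a\|^2$ in probability, where*
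$$u_1=\vartheta_1,\qquad u_t=\frac{\vartheta_t+\beta_tu_{t-1}}{1+\beta_t}. \tag{14}$$
*Let $\bar\Delta>0$ be the mean squared distance of the $\vartheta_a$ from their average. Averaged over task orders, the limit of $\mathcal G$ is $2\bar\Delta$ without rehearsal, and is strictly smaller whenever $\beta_T>0$. If $\beta_t=\min(\beta,t-1)$, it equals*
$$\Big(1+\frac1{1+2\beta}+o(1)\Big)\bar\Delta\qquad\text{as }T\to\infty .$$

Both propositions are proved in Appendix E.

**With a strong spike, rehearsal helps, and to leading order only its scale matters.** As $\beta$ grows, the error approaches $\bar\Delta$, the least value attainable by any single model. The composition of the buffer does not appear in (14). Thus a buffer of fixed size leaves the weight of an old task decaying geometrically, even while samples of that task remain stored.

## V. Analytical Validation

We report no experiments. Instead, we check the formulas against cases with independently known answers.

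For one isotropic task with $\lambda_1=0$ and $\alpha=n/p$, equations (4)–(6) give
$$L_{1,1}=(1-\alpha)\|w_1^*\|^2+\frac{\alpha\sigma^2}{1-\alpha}\quad(\alpha<1),\qquad L_{1,1}=\frac{\sigma^2}{\alpha-1}\quad(\alpha>1),$$
as in [21]. With an empty buffer, (10) yields the formulas of [7]. With $T=2$ and $s=n$, the learner is the joint minimum-norm interpolator, and (12) agrees with the multi-task formula of [11].

Theorems IV.3 and IV.4 have independent proofs and can also be compared. Take two noiseless isotropic tasks with $w_1^*=0$ and $\|w_2^*\|=1$. For $\mathcal L_1(\hat w_2)$, equations (8)–(9) give $\frac{n(p-n)}{p(p-n-s)}$, while (10) gives the exact mean $\frac{n(p-n)}{p(p-n-s-1)}$.

## VI. Conclusion

We determined the three errors of linear rehearsal for general feature distributions and arbitrary data-independent schedules. The explicit cases show that isotropic models can predict the wrong sign for the effect of rehearsal on structured data. The general theorem keeps $T$ fixed, assumes well-conditioned covariances, and excludes unregularized training near $m_t=p$. Data-dependent selection rules, such as herding, are not covered.

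## Appendix A. The Deterministic Equations

Constants may depend on $T$ and on the constants in the assumptions. Note that $\|w_a^*\|$ and $\sigma_a$ are bounded, because $\mathbb Ey^2$ is. Write
$$d_{at}=\ell_t+(K_a)_{tt},\qquad \nu_b^{tu}=p^{-1}\,|\{i\in S_t\cap S_u:a(i)=b\}|.$$
Call a lower triangular family $K$ *$\kappa$-admissible* if its entries have absolute value at most $1/\kappa$ and all $d_{at}\ge\kappa$.

The matrix $Q$ is block lower triangular, with diagonal blocks
$$Q_t=\Big(\gamma_tI+\sum_b\nu_b^{tt}\Sigma_b/d_{bt}\Big)^{-1}.$$
Every stage has $\gamma_t+\sum_b\nu_b^{tt}\ge c$. Hence, on $\kappa$-admissible families, $\Phi_i$, $H_a$, $Q$ and $\mu$ are bounded and Lipschitz in $K$ and $(\lambda_t)$, uniformly in $p$.

**Lemma A.1.**

1. *Equation (4) has exactly one solution $K$ with positive diagonals. It is $\kappa$-admissible for a constant $\kappa>0$.*
2. *If a $\kappa'$-admissible family $K'$ satisfies (4) with error at most $\eta$, then $\max_a\|K_a'-K_a\|\le C(\kappa')\eta$.*
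3. *For arbitrary matrices in place of $E_a$, equation (6) has a unique solution, and $\max_a\|\Omega_a\|\le C\max_a\|E_a\|$.*

*Proof.* **Diagonal entries.** Fix $t$ and drop it from $d$, $\gamma$, $\ell$ and $\nu$. The diagonal part of (4) is
$$d_a=F_a(d):=\ell+p^{-1}\operatorname{tr}(\Sigma_aQ_t).$$
At a positive solution, taking the trace of $Q_tQ_t^{-1}=I$ gives
$$\gamma p^{-1}\operatorname{tr}Q_t+\sum_b\nu_b(1-\ell/d_b)=1.$$

- For type (O), this gives $p^{-1}\operatorname{tr}Q_t\ge c$, and $Q_t\preceq I$.
- For type (U), it gives $\sum_b\nu_b/d_b\ge c$, so $Q_t\preceq c^{-2}I$.
- For type (R), $Q_t\preceq c^{-1}I$.

Thus every positive solution lies in $[c^2,2c^{-3}]^T$. If $\lambda_t>0$, then $F$ maps $[\ell,\ell+1/(c\gamma)]^T$ into itself, so Brouwer's theorem gives a solution. For $\lambda_t=0$, take a subsequential limit of these solutions.

For any two stages define
$$J^{tu}_{ab}=\frac{\nu_b^{tu}}{d_{bt}d_{bu}}\cdot\frac1p\operatorname{tr}(\Sigma_aQ_t\Sigma_bQ_u).$$
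Then $\partial F_a/\partial d_b=J^{tt}_{ab}\ge0$. On any fixed compact box in $(0,\infty)^T$, the eigenvalues of $Q_t$ are bounded above and below by positive constants. Since $\gamma=1$ or $\ell=1$, there is $\delta>0$ such that, on the box,
$$\sum_bJ^{tt}_{ab}d_b=F_a-\ell-\gamma p^{-1}\operatorname{tr}(\Sigma_aQ_t^2)\le(1-\delta)F_a. \tag{15}$$
So $\log d\mapsto\log F(d)$ is $(1-\delta)$-Lipschitz in the maximum norm there. This proves uniqueness and assertion 2 for the diagonal entries.

**Two-stage stability.** We have $\nu_b^{tu}\le(\nu_b^{tt}\nu_b^{uu})^{1/2}$. The trace in $J^{tu}_{ab}$ is the Frobenius inner product of $\Sigma_a^{1/2}Q_t\Sigma_b^{1/2}$ and $\Sigma_a^{1/2}Q_u\Sigma_b^{1/2}$. Therefore $|J^{tu}_{ab}|\le(J^{tt}_{ab}J^{uu}_{ab})^{1/2}$. At the solution, Cauchy–Schwarz and (15) give
$$\sum_b|J^{tu}_{ab}|\sqrt{d_{bt}d_{bu}}\le(1-\delta)\sqrt{d_{at}d_{au}}.$$
Thus $J^{tu}$ is a contraction in a weighted maximum norm, and
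$$\|(I-J^{tu})^{-1}\|\le C. \tag{16}$$

**Off-diagonal entries.** We use induction on $t-u>0$. For a block lower triangular matrix $M$, the block $(M^{-1})_{tu}$ equals $-M_{tt}^{-1}M_{tu}M_{uu}^{-1}$ plus a polynomial in the inverse diagonal blocks and the blocks $M_{t'u'}$ with $0<t'-u'<t-u$.

Apply this to both inverses in (3). The $(t,u)$ entry of (4) becomes
$$(K_a)_{tu}=\sum_bJ^{tu}_{ab}(K_b)_{tu}+\varphi_{a,tu}.$$
Here $\varphi_{a,tu}$ depends only on entries with a smaller index gap, and is bounded and Lipschitz when those entries satisfy the admissibility bounds. Together with (16), this proves assertions 1 and 2.

**The linear system.** The $(t,u)$ entry of (6) reads
$$(\Omega_a)_{tu}=(E_a)_{tu}+\sum_bJ^{tu}_{ab}(\Omega_b)_{tu}+\psi_{a,tu}.$$
Here $\psi_{a,tu}$ is a linear combination, with bounded coefficients, of entries $(\Omega_b)_{t'u'}$ with $t'\le t$, $u'\le u$ and $t'+u'<t+u$. Induction on $t+u$ and (16) prove assertion 3. ∎

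## Appendix B. Proof of Theorem IV.1

It remains to prove (7), and we may assume that $p$ is large. At most $Tp/c$ samples are used, and sums over $i$ run over these.

For a random scalar, vector or matrix, $Z=O(\delta)$ means that the $L^q$ norm of $\|Z\|$ is at most $C_q\delta$ for every $q$. Matrix norms are operator norms. Such bounds multiply, by Hölder's inequality. An event is *overwhelming* if its complement has probability at most $C_qp^{-q}$ for every $q$.

If $v=O(1)$ and $M=O(1)$ are independent of a feature vector $x$ from task $a$, Assumption III.1 gives
$$v^\top x=O(1),\qquad x=O(\sqrt p),\qquad p^{-1}x^\top Mx=p^{-1}\operatorname{tr}(\Sigma_aM)+O(p^{-1/2}). \tag{17}$$
In particular, for deterministic $M$,
$$0\preceq M\preceq I,\ \ \operatorname{tr}M\ge cp\quad\Longrightarrow\quad \{x^\top Mx\ge c^2p/2\}\text{ is overwhelming, uniformly in }M. \tag{18}$$

### Step 1. Smallest singular values

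Let $X$ be the $p\times m$ feature matrix of a stage, possibly with one sample removed.

For type (O), the squared distance from a column $x$ to the span of the others is $x^\top Mx$, for an independent projection $M$ of rank at least $cp$. The sum of the inverse squared distances equals $\operatorname{tr}(X^\top X)^{-1}$, by the negative second moment identity [22]. By (18), the event $\operatorname{tr}(X^\top X)^{-1}\le2/c^2$ is overwhelming.

For type (U), we show that $XX^\top\succeq\varepsilon^2pI$ is overwhelming for a small constant $\varepsilon$. We use random perturbations, in the spirit of [23]. By (17), the event $\|X\|_F^2\le Cp^2$ is overwhelming. Suppose that it holds and that $\|X^\top v_0\|\le\varepsilon\sqrt p$ for some unit $v_0$.

For $u$ uniform in the ball of radius $\varepsilon\le1/2$, we have $\mathbb E_u\|X^\top u\|^2\le C\varepsilon^2p$. By Markov's inequality, the set
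$$\mathcal V=\{v:\ 1/2\le\|v\|\le3/2,\ \|X^\top v\|\le C'\varepsilon\sqrt p\}$$
then has volume at least $\varepsilon^p/2$, measured in units of the volume of the unit ball.

For fixed $v$ with $\|v\|\ge1/2$, the vector $X^\top v$ has density at most $(2/c)^m$. A ball of radius $r\sqrt m$ in $\mathbb R^m$ has Lebesgue measure at most $(\sqrt{2\pi e}\,r)^m$. Hence the expected volume of $\mathcal V$ is at most $(3/2)^p(C''\varepsilon)^m$. The supposed event therefore has probability at most
$$2\,(3/(2\varepsilon))^p(C''\varepsilon)^m\le2e^{-p}$$
for small $\varepsilon$, because $m\ge(1+c/2)p$.

### Step 2. Reduction to $\lambda_t\ge p^{-6}$

With $y$ the label vector of stage $t$, we have
$$\hat w_t=(I-N_{\lambda_t}X^\top)\hat w_{t-1}+N_{\lambda_t}y,\qquad N_\lambda=X(p\lambda I+X^\top X)^{-1},\qquad N_0=(X^\top)^+,$$
and $\|I-N_\lambda X^\top\|\le1$. Replace each $\lambda_t$ by $\max(\lambda_t,p^{-6})$. This affects only types (O) and (U).

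Work on the overwhelming event that the bounds of Step 1 hold and all label vectors have norm at most $p$. Each $N_{\lambda_t}$ is then bounded. By the singular value decomposition, $N_{\lambda_t}$ and $N_{\lambda_t}X^\top$ change by at most $Cp^{-5}$. The iterates have norm at most $Cp$ and change by at most $Cp^{-4}$. So the risks change by at most $Cp^{-3}$.

By Lemma A.1, each $L_{a,t}$ changes by at most $Cp^{-6}$. We may therefore assume $\lambda_t\ge p^{-6}$.

### Step 3. Moment bounds

Put $R_t=(\gamma_tI+XX^\top/(p\ell_t))^{-1}$. Then $\|\gamma_tR_t\|\le1$ and $R_t=O(1)$. For type (U), the latter follows from Step 1 and the deterministic bound $\|R_t\|\le p^6$.

For type (O), $R_t$ is the identity on a subspace of dimension at least $cp$. So (18) and $\ell_t\ge p^{-6}$ give, for an independent feature vector $x$,
$$(\ell_t+p^{-1}x^\top R_tx)^{-1}=O(1). \tag{19}$$
This holds conditionally on $R_t$, uniformly, and also when $R_t$ is built from any subset of $S_t$. For the other types, (19) is immediate from $\ell_t=1$.

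Next, $\hat w_t=\gamma_tR_t\hat w_{t-1}+N_{\lambda_t}y$. We claim that $N_{\lambda_t}y=O(1)$. For types (U) and (R), its norm is at most $\|R_t\|^{1/2}\|y\|/\sqrt p$, which proves the claim.

For type (O), add the samples of $S_t$ one at a time. Let $o_k$, $f_k$ and $R_{[k]}$ be $N_{\lambda_t}y$, $y^\top(p\lambda_tI+X^\top X)^{-1}y$ and $R_t$, computed from the first $k$ samples. Then $\|o_k\|^2\le f_k$, and the Schur complement formula gives
$$f_k=f_{k-1}+\frac{(y_k-x_k^\top o_{k-1})^2}{p\lambda_t+x_k^\top R_{[k-1]}x_k},\qquad f_0=0.$$
Conditioning on the first $k-1$ samples and using (17) and (19), we get
$$1+\|f_k\|_{L^q}\le(1+C_q/p)(1+\|f_{k-1}\|_{L^q}).$$
There are at most $p$ steps, so the claim follows. Consequently $\hat w_t=O(1)$. All these bounds persist if one sample is deleted from the schedule.

### Step 4. Deleting a sample from all stages

Let $U_i=I_T\otimes x_i$, a $Tp\times T$ matrix. For $\iota\in\{0,1\}$ and $f\in\mathbb R^{Tp}$, consider the following system for $W=(w_1,\dots,w_T)$:
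$$(D\otimes I)W=f+\frac1p\sum_iU_i\alpha_i,\qquad (\alpha_i)_t=\mathbf 1_{t\in\mathcal T_i}\,\frac{\iota y_i-x_i^\top w_t}{\ell_t}. \tag{20}$$
For $(\iota,f)=(1,0)$ these are the optimality conditions of (2). For $\iota=0$ the solution is $W=Rf$, where $R$ is block lower triangular with
$$R_{tu}=(\gamma_tR_t)\cdots(\gamma_{u+1}R_{u+1})R_u .$$
We treat these two cases together, with $f$ a deterministic unit vector in the second. By Step 3, $R$ and $W$ are $O(1)$.

A superscript $(i)$ denotes deletion of sample $i$ from every stage. Put
$$r_i=\iota y_i\mathbf 1-U_i^\top W^{(i)},\qquad \hat K_i=p^{-1}U_i^\top R^{(i)}U_i.$$
Define $\hat\Phi_i$ as in (3), with $\hat K_i$ in place of $K_{a(i)}$. Regarding the $i$th summand of (20) as part of $f$ gives
$$W=W^{(i)}+p^{-1}R^{(i)}U_i\alpha_i. \tag{21}$$
Substituting (21) into the definition of $\alpha_i$ gives $\alpha_i=\hat\Phi_ir_i$. Taking $\iota=0$ also gives
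$$R=R^{(i)}-p^{-1}R^{(i)}U_i\hat\Phi_iU_i^\top R^{(i)}.$$

The matrix $\Lambda+\hat K_i$ is triangular with $O(1)$ entries, and its diagonal entries satisfy (19). Thus $\hat\Phi_i$, $r_i$ and $\alpha_i$ are $O(1)$. It follows that $W-W^{(i)}=O(p^{-1/2})$, and that $R-R^{(i)}$ is $O(1)$ with rank at most $T$.

Let $M$ and $v$ be deterministic and bounded, and let $Z$ be either $p^{-1}\operatorname{tr}(MR)$ or $W^\top MW+v^\top W$. Then $Z-Z^{(i)}=O(1/p)$. In the first case this follows from the rank bound. In the second, (21) gives
$$Z-Z^{(i)}=p^{-1}\alpha_i^\top U_i^\top R^{(i)\top}\big((M+M^\top)W^{(i)}+v\big)+O(1/p),$$
and $U_i^\top$ acts on an $O(1)$ vector independent of sample $i$.

Reveal the samples in order. The $i$th martingale difference $\Delta_i$ of $Z$ equals that of $Z-Z^{(i)}$, so it is $O(1/p)$. Burkholder's inequality [24], in the form $\|\sum_i\Delta_i\|_{L^q}^2\le C_q\sum_i\|\Delta_i\|_{L^q}^2$ for $q\ge2$, yields
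$$Z-\mathbb EZ=O(p^{-1/2}). \tag{22}$$

### Step 5. First moments

Let $\bar K_a=\tau_a(\mathbb ER)$. This family is admissible by Step 3. Let $\bar\Phi_i$, $\bar H_a$, $\bar Q$ and $\bar h$ be obtained from it through (3) and (5). By (17), the rank bound and (22), we have $\hat K_i=\bar K_{a(i)}+O(p^{-1/2})$. Since $\hat\Phi_i-\bar\Phi_i=\hat\Phi_i(\bar K_{a(i)}-\hat K_i)\bar\Phi_i$,
$$\alpha_i=\bar\Phi_ir_i+O(p^{-1/2}). \tag{23}$$
Let $\mathbb E_i$ integrate over sample $i$ only, and let $a=a(i)$. The definition of $w_a^*$ gives
$$\mathbb E_i[U_i\bar\Phi_ir_i]=(\bar\Phi_i\otimes\Sigma_a)(\iota\mathbf 1\otimes w_a^*-W^{(i)}). \tag{24}$$

Pair (20) with a deterministic unit vector $v$ and take expectations. Since $U_i^\top v=O(1)$, substituting (23) costs $O(p^{-1/2})$ in total. Apply (24), and replace $W^{(i)}$ by $W$ at the same cost. The bounds are uniform in $v$, so
$$\bar Q^{-1}\mathbb EW=f+\iota\bar h+O(p^{-1/2}).$$

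For $\iota=0$, uniformity in $f$ gives $\mathbb ER=\bar Q+O(p^{-1/2})$. Applying $\tau_a$ shows that $\bar K$ satisfies (4) with error $O(p^{-1/2})$. By Lemma A.1, $\bar K=K+O(p^{-1/2})$.

From now on take $(\iota,f)=(1,0)$. We have shown that
$$\mathbb ER=Q+O(p^{-1/2}),\qquad \mathbb EW=\mu+O(p^{-1/2}),\qquad \alpha_i=\Phi_ir_i+O(p^{-1/2}). \tag{25}$$

### Step 6. Second moments

Define
$$(\bar\Omega_a)_{tu}=\sigma_a^2+\mathbb E(\hat w_t-w_a^*)^\top\Sigma_a(\hat w_u-w_a^*),$$
and obtain $\bar V_a$ from $\bar\Omega_a$ as in (6). Because $\mathbb E[x(y-x^\top w_a^*)]=0$, we have $\mathbb E[r_ir_i^\top]=\bar\Omega_{a(i)}+O(p^{-1/2})$.

For bounded deterministic $M$, equations (20) and (21) give
$$\mathbb E\,W^\top M(D\otimes I)W=\frac1p\sum_i\mathbb E\,W^{(i)\top}MU_i\alpha_i+\frac1p\sum_i\mathbb E\,\alpha_i^\top\big(p^{-1}U_i^\top R^{(i)\top}MU_i\big)\alpha_i .$$

In the first term, $U_i^\top M^\top W^{(i)}=O(1)$. By (25), and (24) with $\Phi_i$ in place of $\bar\Phi_i$, this term equals
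$$\mathbb E\,W^\top M\Big(h-\sum_a(H_a\otimes\Sigma_a)W\Big)+O(p^{-1/2}).$$

In the second term, the matrix in parentheses is $\tau_{a(i)}(Q^\top M)+O(p^{-1/2})$, by (17), (22) and (25). Up to $O(p^{-1/2})$, this term therefore equals
$$\sum_a\operatorname{tr}\big(\tau_a(Q^\top M)\bar V_a\big)=\frac1p\operatorname{tr}\Big(Q^\top M\sum_a\bar V_a\otimes\Sigma_a\Big).$$

Take $M=AQ$ with $A$ bounded, and move the terms containing $H_a$ to the left. The result is
$$\mathbb E\,W^\top AW=\mu^\top A\mu+\frac1p\operatorname{tr}\Big(AQ\Big(\sum_b\bar V_b\otimes\Sigma_b\Big)Q^\top\Big)+O(p^{-1/2}).$$

Let $A$ have the block $\Sigma_a$ in position $(u,t)$ and zeros elsewhere. Together with (25), this shows that $\bar\Omega$ satisfies (6) with error $O(p^{-1/2})$. Lemma A.1 gives $\bar\Omega_a=\Omega_a+O(p^{-1/2})$. By (22),
$$\mathcal L_a(\hat w_t)=L_{a,t}+O(p^{-1/2}).$$
Markov's inequality proves (7). The exceptional event of Step 2 is absorbed because $z\le\sqrt p$. ∎

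## Appendix C. Proof of Theorem IV.3

Define a lower triangular matrix by $K^\circ_{tu}=(1-m_u/p)\pi_{u,t}$ for $t\ge u$. Direct multiplication shows that its inverse $N$ is bidiagonal, with
$$N_{tt}=\frac p{p-m_t},\qquad N_{t,t-1}=-\frac p{p-s_t}.$$
Insert $K_a=K^\circ$ in (3) and (5), and mark the resulting quantities with $\circ$.

Each $\mathcal T_i$ is an interval, so $\Phi_i^\circ$ is the restriction of $N$ to $\mathcal T_i\times\mathcal T_i$. Since $S_t\cap S_{t-1}=B_t$, summing gives $D+\sum_aH_a^\circ=N$. Thus $K^\circ$ solves (4) when all covariances equal $I$.

In general, $Q^\circ-K^\circ\otimes I$ is bounded and has rank at most $T^2r$. Hence $K^\circ$ solves (4) with error $O(r/p)$. Lemma A.1 gives $K_a=K^\circ+O(r/p)$ and $\mu=\mu^\circ+O(r/p)$. The $t$th block of $(Q^\circ)^{-1}\mu^\circ=h^\circ$ is exactly (8), so $\mu^\circ=\bar\mu$.

Apply part 3 of Lemma A.1 to identity covariances, with the matrices $E_a^\circ$. The solution has the form $E_a^\circ+\Gamma$, where $\Gamma$ is bounded and
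$$\Gamma=\frac1p\sum_i(K^\circ\Phi_i^\circ)(E^\circ_{a(i)}+\Gamma)(K^\circ\Phi_i^\circ)^\top .$$
By the same rank bound, $E_a^\circ+\Gamma$ solves the actual system (6) with error $O(r/p)$. It remains to show that $\Gamma_{tt}=v_t$.

Let $l_i=\max\mathcal T_i$. Row $t$ of $K^\circ\Phi_i^\circ$ is zero before $\mathcal T_i$, is the $t$th coordinate vector for $t\in\mathcal T_i$, and is $\pi_{l_i,t}$ times the $l_i$th coordinate vector for $t>l_i$. Therefore
$$p\Gamma_{tt}=\sum_{i\in S_t}(e_{a(i),t}+\Gamma_{tt})+z_t,\qquad z_t=\sum_{i:\,l_i<t}\pi_{l_i,t}^2\,(e_{a(i),l_i}+\Gamma_{l_il_i}). \tag{26}$$
The samples with $l_i=t-1$ are those of $S_{t-1}\setminus B_t$. Using (26) at stage $t-1$, we obtain
$$z_t=(1-\rho_t)^2\Big((p-s_t)\Gamma_{t-1,t-1}-\sum_{i\in B_t}e_{a(i),t-1}\Big),$$
with $\Gamma_{00}=0$. Substitute this into (26) and divide by $p-m_t=(1-\rho_t)(p-s_t)$. This gives (9). ∎

## Appendix D. Proof of Theorem IV.4

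**Overparameterized regime.** Drop the index $t$ from $n$, $s$ and $\rho$. Let $Z$ be the $p\times s$ feature matrix of $B_t$, let $G=Z^\top Z$, and let $P$ project onto the columns of $Z$.

The model $\hat w_{t-1}$ interpolates $B_t\subseteq S_{t-1}$. Hence, with $\delta_i=\theta_i-w$,
$$\|P(\hat w_{t-1}-w)\|^2=r^\top G^{-1}r,\qquad r_i=x_i^\top\delta_i+\epsilon_i .$$
Rotational invariance gives $\mathbb E[x_ix_j^\top\mid G]=G_{ij}I/p$.

The variable $1/(G^{-1})_{ii}$ has law $\chi^2_{p-s+1}$, and $G_{ii}$ is its sum with an independent $\chi^2_{s-1}$ variable. Thus
$$\mathbb E(G^{-1})_{ii}=\frac1{p-s-1},\qquad \mathbb E[G_{ii}(G^{-1})_{ii}]=1+\frac{s-1}{p-s-1}.$$
Since $\sum_jG_{ij}(G^{-1})_{ij}=1$, exchangeability gives $\mathbb E[G_{ij}(G^{-1})_{ij}]=-1/(p-s-1)$ for $i\ne j$. Summing over $i$ and $j$ yields
$$\mathbb E\|P(\hat w_{t-1}-w)\|^2=\Psi_t(w). \tag{27}$$

Let $X$ and $\epsilon$ be the new features and noise. Put $Y=(I-P)X$, and let $P'$ project onto the columns of $Y$. The update must be orthogonal to the columns of $Z$, so
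$$\hat w_t-w=(I-P')(\hat w_{t-1}-w)+P'(w_t^*-w)+Y(Y^\top Y)^{-1}\zeta,$$
where $\zeta=\epsilon+X^\top P(w_t^*-\hat w_{t-1})$.

Condition on the past. Then $Y$ is standard Gaussian in a space of dimension $p-s$. The vector $\zeta$ is independent of $Y$ and centered, with covariance $(\sigma_t^2+\|P(\hat w_{t-1}-w_t^*)\|^2)I$. All cross terms therefore have mean zero. Moreover,
$$\mathbb E[P'\mid\text{past}]=\rho(I-P),\qquad \mathbb E[\operatorname{tr}(Y^\top Y)^{-1}\mid\text{past}]=\frac n{p-s-n-1}.$$
Taking expectations, with $\mathbb EP=(s/p)I$ and (27), proves (10).

**Underparameterized regime.** Put $A=\sum_{i\in S_t}x_ix_i^\top$, $M_i=A^{-1}x_ix_i^\top$ and $\delta_i=\theta_i-\bar\theta$. Then
$$\hat w_t-\bar\theta=\sum_iM_i\delta_i+A^{-1}\sum_ix_i\epsilon_i .$$
Exchangeability gives $\mathbb EM_i=I/m$, so $\mathbb E\hat w_t=\bar\theta$. The noise contributes $\bar\sigma^2\,\mathbb E\operatorname{tr}A^{-1}=p\bar\sigma^2/(m-p-1)$.

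By symmetry, $\mathbb E[M_i^\top M_j]$ equals $gI$ for $i=j$ and $g'I$ otherwise. Since $\sum_jM_j=I$, we have $g+(m-1)g'=1/m$. As $\sum_i\delta_i=0$, the first sum contributes $(g-g')\sum_i\|\delta_i\|^2$.

The vector $u=A^{-1/2}x_i$ is independent of $A$, and is distributed as the first $p$ coordinates of a uniform unit vector in $\mathbb R^m$. Hence
$$pg=\mathbb E[(u^\top Au)(u^\top A^{-1}u)]=\frac{\mathbb E[\operatorname{tr}A\operatorname{tr}A^{-1}]+2p}{m(m+2)}.$$
The variable $\operatorname{tr}A\sim\chi^2_{mp}$ is independent of $A/\operatorname{tr}A$. So $\mathbb E[\operatorname{tr}A\operatorname{tr}A^{-1}]=(mp-2)p/(m-p-1)$, and
$$g=\frac{(m-2)(p+2)}{m(m+2)(m-p-1)}.$$
Substituting into $g-g'=(mg-1/m)/(m-1)$ proves (11). ∎

## Appendix E. Proofs of the Propositions

**Proposition IV.6.** We have $\mathcal G=\bar\Delta+\|\hat w_T-\bar w\|^2$. Under a random order, $\mathbb E\|w_a^*-\bar w\|^2=\bar\Delta$, and $\mathbb E\|w_a^*-w_b^*\|^2=2T\bar\Delta/(T-1)$ for $a\ne b$. Hence
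$$\mathbb E\Psi_t(\bar w)\ge\frac{s_t}p(\bar\Delta+\sigma^2),\qquad \mathbb E\Psi_t(w_t^*)\ge\frac{s_t}p(2\bar\Delta+\sigma^2).$$
Also,
$$\frac{\rho_ts_t}p+\frac np=\rho_t,\qquad \frac n{p-m_t-1}\ge\frac{\rho_t\,p}{p-n-1}\ge\rho_t .$$
Put $z_t=\mathbb E\|\hat w_t-\bar w\|^2-F$. Then (10) gives
$$z_t\ge(1-\rho_t)z_{t-1}+\frac{2\rho_ts_t}p(\sigma^2+\bar\Delta),\qquad z_0=\|\bar w\|^2-F.$$
Without rehearsal, (10) gives exactly $z_T=(1-n/p)^Tz_0$. Thus
$$\mathbb E\mathcal G-\mathbb E\mathcal G^0\ge\frac{2\rho_Ts_T}p(\sigma^2+\bar\Delta)-\big((1-n/p)^T-\pi_{0,T}\big)z_0 .$$
Telescoping the difference of products, and using $s_1=0$ and $s_t\le s_T$, gives
$$0\le(1-n/p)^T-\pi_{0,T}\le(1-n/p)^{T-1}\sum_t\frac{\rho_ts_t}p\le(T-1)(1-n/p)^{T-1}\frac{\rho_Ts_T}p .$$
This proves (13). ∎

**Proposition IV.7.** For fixed $\xi$ and small fixed $\alpha$, Theorems IV.1 and IV.3 apply with $r\le T$. It therefore suffices to analyze (8) and (9).

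By induction, $\bar\mu_t$ lies in the range of $P$. Put $u_t'=\sqrt\xi\,\bar\mu_t$, so that $\mathcal L_a(\bar\mu_t)=\|u_t'-\vartheta_a\|^2$. Equation (8) becomes
$$\Big(\frac{p-m_t}{n\xi}+\frac{s_t}n\Big)(u_t'-u_{t-1}')=\vartheta_t-u_t'+\frac{\rho_t}n\sum_{i\in B_t}(\vartheta_{a(i)}-u_{t-1}').$$
In the iterated limit, $(p-m_t)/(n\xi)\to0$ and $\rho_t\to0$. Induction gives $u_t'-u_t\to0$, uniformly over buffer compositions. The $e_{a,t}$ stay bounded, so (9) gives $v_t\to0$. This proves the first claim.

Unrolling (14) gives $u_T=\sum_t\omega_t\vartheta_t$ for a probability vector $\omega$ with $\omega_T=1/(1+\beta_T)$. Under a random order, the centered parameters at two distinct positions have expected inner product $-\bar\Delta/(T-1)$. The average limiting generalization error is therefore
$$\bar\Delta\Big(1+\frac{T\|\omega\|^2-1}{T-1}\Big).$$
Without rehearsal $\|\omega\|=1$, while $\beta_T>0$ implies $\|\omega\|<1$.

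Finally, the squared norm $q_t$ of the weights at stage $t$ satisfies $q_t=(1+\beta_t^2q_{t-1})/(1+\beta_t)^2$. If $\beta_t=\beta$ for all large $t$, then $q_t\to1/(1+2\beta)$. ∎

## References

[1] J. He, L. Bai, and X. Yang, "Understanding the role of rehearsal scale in continual learning under varying model capacities," arXiv:2602.20791, 2026.

[2] M. McCloskey and N. J. Cohen, "Catastrophic interference in connectionist networks: The sequential learning problem," *Psychology of Learning and Motivation*, vol. 24, 1989.

[3] D. Rolnick, A. Ahuja, J. Schwarz, T. Lillicrap, and G. Wayne, "Experience replay for continual learning," *NeurIPS*, 2019.

[4] J. Kirkpatrick et al., "Overcoming catastrophic forgetting in neural networks," *PNAS*, vol. 114, 2017.

[5] A. A. Rusu et al., "Progressive neural networks," arXiv:1606.04671, 2016.

[6] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" *COLT*, 2022.

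[7] S. Lin, P. Ju, Y. Liang, and N. Shroff, "Theory on forgetting and generalization of continual learning," *ICML*, 2023.

[8] G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, and I. Evron, "Optimal L2 regularization in high-dimensional continual linear regression," arXiv:2601.13844, 2026.

[9] Y. Zhao, W. Su, and Y. Yang, "High-dimensional asymptotics of generalization performance in continual ridge regression," arXiv:2508.15494, 2025.

[10] J. Deng, Q. Wu, P. Ju, S. Lin, Y. Liang, and N. Shroff, "Unlocking the power of rehearsal in continual learning: A theoretical perspective," *ICML*, 2025.

[11] A. Banayeeanzade, M. Soltanolkotabi, and M. Rostami, "Theoretical insights into overparameterized models in multi-task and replay-based continual learning," *TMLR*, 2025.

[12] G. Zheng, P. Wang, and L. Shen, "Towards understanding memory buffer based continual learning," 2024.

[13] Y. Mahdaviyeh, J. Lucas, M. Ren, A. S. Tolias, R. Zemel, and T. Pitassi, "Replay can provably increase forgetting," *CoLLAs*, 2025.

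[14] L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, and R. Vidal, "Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights," arXiv:2604.17578, 2026.

[15] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," arXiv:2507.19611, 2025.

[16] H. Cui and Y. M. Lu, "Asymptotic theory of iterated empirical risk minimization, with applications to active learning," arXiv:2601.23031, 2026.

[17] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[18] F. Benaych-Georges and R. Couillet, "Spectral analysis of the Gram matrix of mixture models," *ESAIM: Probability and Statistics*, vol. 20, 2016.

[19] C. Louart and R. Couillet, "Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns," arXiv:2109.02644, 2021.

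[20] M. Celentano, C. Cheng, and A. Montanari, "The high-dimensional asymptotics of first order methods with random data," arXiv:2112.07572, 2021.

[21] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, vol. 50, 2022.

[22] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: Universality of ESDs and the circular law," *Annals of Probability*, vol. 38, 2010.

[23] G. V. Livshyts, "The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding," *Journal d'Analyse Mathématique*, vol. 145, 2021.

[24] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, 1973.
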